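# Local dimension and the best rates of uniform convergence for the empirical characteristic function

Claude

*Autonomous unpublished manuscript*

## Introduction, results, and discussion

Let $X,X_1,X_2,\dots$ be independent random vectors in $\mathbf R^d$ with law $F$ and characteristic function $C$, and put

$$C_n(t)=\frac1n\sum_{k=1}^n e^{i\langle t,X_k\rangle},\qquad \Delta_n(T)=\sup_{|t|\le T}|C_n(t)-C(t)|.$$

We consider deterministic radii $T_n$, not necessarily monotone, such that

$$\liminf_{n\to\infty}\frac{\log T_n}{\log n}>0,\qquad \frac{\log T_n}{n}\to0. \tag{1}$$

Write $\underline\kappa$ and $\overline\kappa$ for the lower and upper limits of $\sqrt{n/\log T_n}\,\Delta_n(T_n)$, and $\kappa$ for their common value when they agree. Every statement about these quantities holds almost surely, for each fixed sequence satisfying (1). Our upper bounds also require

$$E|X|^\alpha<\infty\quad\text{for some }\alpha>0. \tag{2}$$

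Csörgő and Totik [4] proved that $\Delta_n(T_n)\to0$ almost surely when $\log T_n=o(n)$. After a first rate result of Yukich [15], Csörgő [3] obtained a general upper bound. Under (2) it gives $\overline\kappa<\infty$ for $T_n=n^A$, and $\overline\kappa\le2+4\sqrt d$ for radii such as $\exp(n^A)$, $0<A<1$. He asked whether his rates can be essentially improved when $T_n\ge n^A$. Yukich [16] later proved two-sided bounds with unequal constants for empirical processes under entropy conditions, and applied his results to expanding intervals. Sriperumbudur and Szabó [11] gave finite-sample upper bounds of order $\sqrt{(\log T)/n}$ for the related random Fourier features.

The bounds of [3] depend on $F$ only through its tail. We give a lower bound that depends only on the local dimensions of $F$, holds for every law, and has the best possible constant for every distribution of these dimensions.

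Let $B(x,h)$ be the open ball of radius $h$ about $x$, and let

$$D(x)=\liminf_{h\downarrow0}\frac{\log F(B(x,h))}{\log h}.$$

Then $0\le D(X)\le d$ almost surely. We call $H(s)=P\{D(X)\le s\}$ the *dimension distribution* of $F$. Let $H^*$ be the least concave majorant of $H$ on $[0,d]$, and set

$$\Gamma(H)=\int_0^d\sqrt{(H^*)'(s)}\,ds.$$

**Theorem 1.** *For every law $F$ and all radii satisfying (1), $\underline\kappa\ge\Gamma(H)$.*

**Theorem 2.** *Let $H$ be the distribution function of any probability measure on $[0,d]$, and let $\Gamma(H)\le c\le\sqrt d$. There is an atomless law on $[0,1]^d$, with dimension distribution $H$, such that $\kappa=c$ for all radii satisfying (1).*

We have $\Gamma(H)>0$ exactly when $H(0)<1$, that is, when $F$ is not carried by a set of Hausdorff dimension zero [6, Chapter 10]. For every such law, the large-ball rates in the examples of [3] cannot be improved. By Theorem 2, the constant can be lowered to $\Gamma(H)$ for a suitable law. By Theorem 1, it can be lowered no further.

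**Corollary 1.** *Assume (1) and (2). If $H(s)\le s/d$ on $[0,d]$, then $\kappa=\sqrt d$. For every other $H$ we have $\Gamma(H)<\sqrt d$. Thus, among laws satisfying (2), the dimension distribution determines the constant if and only if $D(X)$ is stochastically at least as large as a uniform variable on $[0,d]$.*

These results rest on a theorem about mixtures. Let $F=\sum_{j=1}^m p_jF_j$, where $p_j>0$ and $F_j$ is a law with characteristic function $\varphi_j$. For $J\subset\{1,\dots,m\}$, let $v_J(T,q)$ be the proportion of the ball $\{|t|\le T\}$ on which $|\varphi_j(t)|>q$ for all $j\in J$. Define

$$\underline r(J)=\inf_{0<q<1}\liminf_{T\to\infty}\frac{-\log v_J(T,q)}{\log T},\qquad 
\overline r(J)=\sup_{0<q<1}\limsup_{T\to\infty}\frac{-\log v_J(T,q)}{\log T}.$$

Both functions increase with $J$ and vanish at $\emptyset$. Continuity of the $\varphi_j$ at the origin gives $0\le\underline r\le\overline r\le d$. For a nonnegative set function $r$, put

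$$\Phi(r)=\max\Big\{\sum_{j=1}^m p_ja_j:\ a_j\ge0,\ \ \sum_{j\in J}p_ja_j^2\le r(J)\text{ for all }J\Big\}.$$

**Theorem 3.** *Assume (1).*

(a) *We have $\underline\kappa\ge\Phi(\underline r)$.*

(b) *If (2) holds, then $\overline\kappa\le\Phi(\overline r)+\sqrt{2\gamma}$, where $\gamma=\max_J\{\overline r(J)-\underline r(J)\}$.*

**Corollary 2.** *Assume (1) and (2). Suppose that each $F_j$ has a density on a translate of a linear subspace $V_j$, a point mass being allowed when $V_j=\{0\}$. Then $\kappa=\Phi(r)$ with $r(J)=\dim\sum_{j\in J}V_j$. This value is $\sqrt d$ if and only if*

$$\sum_{j:\,V_j\subset V}p_j\le\frac{\dim V}{d}\qquad\text{for every linear subspace }V. \tag{3}$$

For a law with a density, $\sqrt d$ is the value that classical extreme value theory suggests. The examples therefore concern laws with a singular part.

**Example (1).** If $D(X)=s$ almost surely, then $\underline\kappa\ge\sqrt s$, and every limit in $[\sqrt s,\sqrt d]$ occurs for some such law. Taking $s=0$ gives an atomless, compactly supported law with $\Delta_n(T_n)=o(\sqrt{(\log T_n)/n})$. So the absence of atoms does not make the rates of [3] sharp.

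**Example (2).** Let $d=1$ and $H(s)=s^b$, $b>0$. All such laws are singular. If $b\ge1$ and (2) holds, then $\kappa=1$. If $b<1$, the least possible constant is $2\sqrt b/(1+b)$.

**Example (3).** Let $d=2$ and assume (2). Suppose that mass $p$ has a density on a line and mass $1-p$ has a density in the plane, as in the Marshall–Olkin exponential law. Then $\kappa=\sqrt2$ for $p\le1/2$, and $\kappa=\sqrt p+\sqrt{1-p}$ for $p\ge1/2$.

**Example (4).** Let $F$ be a self-similar law on the line, generated by finitely many contracting similarities, and not a point mass. Tsujii [13, Theorem 1] proved that

$$\lim_{c\downarrow0}\limsup_{T\to\infty}\frac{\log\operatorname{Leb}\{|t|\le T:|C(t)|\ge T^{-c}\}}{\log T}=0.$$

Theorem 3 with $m=1$ now gives $\kappa=1$, however small the dimension of $F$ is.

Up to normalization, $\Gamma$ is the ground state energy of Derrida's generalized random energy model [5], in the continuous form of Bovier and Kurkova [2]. The constraints defining $\Phi$, and an analogue of (3), appear in the nonhierarchical model of Bolthausen and Kistler [1]. Those models have a product structure and independent Gaussian variables by definition. An arbitrary $F$ provides neither, and our proof uses only the volumes $v_J$.

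The lower bound combines a change of measure of the soft-covering type, which goes back to Wyner [14], with the link between entropy and concentration found by Marton [8]. The upper bound uses the device of Salem and Zygmund [10] that one large value forces large values on a set of known measure. Measures with restricted binary digits are classical. One is used in [7, Section 7] as a spectral measure that behaves like a discrete one on selected scales.

Only the left endpoint of the interval in Theorem 2 is shown here to be extremal for every $H$. When $\underline r\ne\overline r$, Theorem 3 gives only bounds, and we claim no formula for the constant of an arbitrary law.

## Proof of Theorem 3

Write $L=\log T$ and $\beta=\sqrt{L/n}$. Call a sequence of pairs $(n,T)$ *regular* if $n\to\infty$, $\log n=O(L)$ and $L=o(n)$. Asymptotic statements involving $n$ and $T$ refer to such a sequence.

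Changing one observation changes $M_n(T)=n\Delta_n(T)$ by at most $2$. The bounded differences inequality [9], in its exponential form, gives

$$E\exp\{z(M_n(T)-EM_n(T))\}\le e^{nz^2/2},\qquad z\in\mathbf R. \tag{4}$$

We first reduce the problem to expectations.

**Lemma 1.** *If $\liminf E\Delta_n(T)/\beta\ge c$ along every regular sequence, then $\underline\kappa\ge c$. If $\limsup E\Delta_n(T)/\beta\le c$ along every regular sequence, then $\overline\kappa\le c$.*

*Proof.* Fix $\theta>1$ and $\varepsilon>0$, and put $n_k=\lceil\theta^k\rceil$ and $\tau_l=\exp(\theta^l)$. Consider the pairs $(k,l)$ for which $\tau_l\le T_n<\tau_{l+1}$ for some $n\in[n_k,n_{k+1}]$. By (1), as $k\to\infty$ they satisfy $\theta^l=o(n_k)$ and $\theta^l\ge c_0k$ for some $c_0>0$. Hence the pairs $(n_k,\tau_l)$ and $(n_{k+1},\tau_{l+1})$ form regular sequences.

Put $x=\varepsilon\sqrt{n_{k+1}\theta^l}$. Each of the events

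$$\max_{n\le n_{k+1}}M_n(\tau_{l+1})>EM_{n_{k+1}}(\tau_{l+1})+x,$$

$$M_{n_k}(\tau_l)<EM_{n_k}(\tau_l)-x,\qquad \min_{n_k\le n\le n_{k+1}}M_n(\tau_l)<M_{n_k}(\tau_l)-x$$

has probability at most $\exp(-\varepsilon^2\theta^l/2)$. For the first, use (4) and Doob's inequality, since $M_n(T)$ is a submartingale. For the second, use (4). For the third, condition on the first $n_k$ observations and choose $|t|\le\tau_l$ and $|\omega|=1$ with

$$M_{n_k}(\tau_l)=\operatorname{Re}\{\omega n_k(C_{n_k}(t)-C(t))\}.$$

The later summands $\operatorname{Re}\{\omega(e^{i\langle t,X_n\rangle}-C(t))\}$ are independent, centred, and confined to an interval of length $2$. Hoeffding's maximal inequality gives the bound.

These probabilities are summable, because each $l$ occurs with $O(\theta^l)$ values of $k$. So almost surely, for all large $n$ and the corresponding $(k,l)$,

$$EM_{n_k}(\tau_l)-2x\le M_n(T_n)\le EM_{n_{k+1}}(\tau_{l+1})+x.$$

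Divide by $\sqrt{n\log T_n}$ and let $n\to\infty$. Then let $\varepsilon\downarrow0$ and $\theta\downarrow1$ along sequences. ∎

From now on we realize the sample through independent pairs $(\xi_k,X_k)$, where $P\{\xi_k=j\}=p_j$ and $X_k$ has law $F_j$ given $\xi_k=j$.

*Proof of* (a). We shall bias the sample at a random frequency and show that this costs little relative entropy.

Fix a vector $(a_j)$ that is feasible for $\underline r$. Put $I=\{j:a_j>0\}$ and $w(J)=\sum_{j\in J}p_ja_j^2$, so that $w(J)\le\underline r(J)\le d$. Fix $0<\varepsilon<1/2$ and let

$$G=\{|t|\le T:\ |\varphi_j(t)|\le\varepsilon\text{ and }|\varphi_j(2t)|\le\varepsilon\text{ for all }j\in I\}.$$

Since $\underline r(\{j\})>0$ for $j\in I$, the set $G$ eventually fills at least half of the ball. Let $\lambda$ be the uniform distribution on $G$.

Under $F_j$, the covariance of $\cos\langle t,x\rangle$ and $\cos\langle u,x\rangle$ is

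$$c_j(t,u)=\tfrac12\operatorname{Re}\varphi_j(t-u)+\tfrac12\operatorname{Re}\varphi_j(t+u)-\operatorname{Re}\varphi_j(t)\operatorname{Re}\varphi_j(u).$$

Let $J(t,u)$ be the set of $j\in I$ for which $|\varphi_j(t-u)|>\varepsilon$ or $|\varphi_j(t+u)|>\varepsilon$. For $t,u\in G$,

$$|c_j(t,t)-\tfrac12|\le\varepsilon\quad(j\in I),\qquad |c_j(t,u)|\le2\varepsilon\quad(j\in I\setminus J(t,u)). \tag{5}$$

Under $\lambda\otimes\lambda$, the pair $(t-u,t+u)$ has density $O(T^{-2d})$, and both components lie in the ball of radius $2T$. Therefore

$$(\lambda\otimes\lambda)\{J(t,u)=J\}\le O(1)\sum_{J_1\cup J_2=J}v_{J_1}(2T,\varepsilon)\,v_{J_2}(2T,\varepsilon)\le T^{-w(J)+o(1)}, \tag{6}$$

because $\underline r(J_1)+\underline r(J_2)\ge w(J_1)+w(J_2)\ge w(J)$.

For $J\subset I$ define

$$h_t(j,x)=2a_j\{\cos\langle t,x\rangle-\operatorname{Re}\varphi_j(t)\},\qquad 
\Lambda_t^J=\prod_{k\le n:\ \xi_k\in J}\{1+\beta h_t(\xi_k,X_k)\},$$

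and write $\Lambda_t=\Lambda_t^I$. The functions $h_t$ are uniformly bounded and have mean zero given the label. As $\beta\to0$, the variable $\Lambda_t$ is eventually a positive probability density. Let $E_t$ denote expectation under the resulting measure, under which the $n$ pairs are still independent.

Let $Q$ be the measure with density $W=\int\Lambda_u\,d\lambda(u)$, so that $E_Q=\int E_t\,d\lambda(t)$. By (5),

$$E_Q\Delta_n(T)\ge\int E_t\operatorname{Re}\{C_n(t)-C(t)\}\,d\lambda(t)
=2\beta\sum_jp_ja_j\int c_j(t,t)\,d\lambda(t)\ge(1-2\varepsilon)\beta\sum_jp_ja_j. \tag{7}$$

We now bound the relative entropy $E_Q\log W$. For every $t\in G$,

$$\log W\le\max_{J\subset I}\{\log\Lambda_t^J-w(J)L\}+\log V_t,\qquad 
V_t=\int T^{w(J(t,u))}\frac{\Lambda_u}{\Lambda_t^{J(t,u)}}\,d\lambda(u). \tag{8}$$

The expansion $(1+y)\log(1+y)=y+y^2/2+O(|y|^3)$ and (5) give, uniformly in $t\in G$,

$$E_t\log\Lambda_t^J=2L\sum_{j\in J}p_ja_j^2c_j(t,t)+O(n\beta^3)\le(1+2\varepsilon)w(J)L+o(L).$$

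The corresponding variance of $\log\Lambda_t^J$ is $O(n\beta^2)=O(L)$. Since the number of sets $J$ is fixed, the maximum in (8) has $E_t$-expectation at most $(2\varepsilon d+o(1))L$.

For $J=J(t,u)$, independence and (5) give

$$E_t\frac{\Lambda_u}{\Lambda_t^J}=E\big[\Lambda_u\Lambda_t^{I\setminus J}\big]
=\Big(1+4\beta^2\sum_{j\in I\setminus J}p_ja_j^2c_j(t,u)\Big)^n\le T^{8\varepsilon d}.$$

With (6), this yields $\int E_tV_t\,d\lambda(t)\le T^{8\varepsilon d+o(1)}$. Applying Jensen's inequality to the last term of (8), we obtain

$$E_Q\log W\le(10\varepsilon d+o(1))L.$$

Jensen's inequality also gives $E_QY\le E_Q\log W+\log Ee^Y$ for bounded $Y$. Take $Y=z(M_n(T)-EM_n(T))$, use (4), and optimize over $z>0$. Then

$$E_Q\Delta_n(T)-E\Delta_n(T)\le\sqrt{2n^{-1}E_Q\log W}\le\big(\sqrt{20\varepsilon d}+o(1)\big)\beta.$$

Combining this with (7) and letting $\varepsilon\downarrow0$ gives $\liminf E\Delta_n(T)/\beta\ge\sum_j p_ja_j$. Lemma 1 completes the proof of (a). ∎

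For the upper bound, put

$$Z_j(t)=\frac1n\sum_{k\le n:\ \xi_k=j}e^{i\langle t,X_k\rangle}-p_j\varphi_j(t),\qquad 
Y_J(t)=\frac1\beta\Big(\sum_{j\in J}\frac{|Z_j(t)|^2}{p_j}\Big)^{1/2}.$$

Thus $C_n-C=\sum_jZ_j$. The variance of $Z_j(t)$ in a given direction can be large when $|\varphi_j(2t)|$ is large. The next lemma weighs this against the scarcity of such frequencies.

**Lemma 2.** *Assume (2). Let $J\neq\emptyset$, $0\le q_1\le q_2\le1$ and $q_0<q_1$. Suppose that $v_J(T,q_0)\le T^{-\rho+o(1)}$ as $T\to\infty$, for some real $\rho$. Put*

$$S=\{|t|\le T:\ q_1\le|\varphi_j(2t)|\le q_2\text{ for all }j\in J\}.$$

*Then, along every regular sequence,*

$$\sup_{t\in S}Y_J(t)\le\sqrt{(1+q_2)(\overline r(J)-\rho)}+o_P(1).$$

The hypothesis implies $\rho\le\overline r(J)$. An empty supremum is zero.

*Proof.* Suppose first that $|\varphi_j(2t)|\le q$ for all $j\in J$. For a unit vector $z\in\mathbf C^J$, the variable $\operatorname{Re}\sum_{j\in J}\bar z_jZ_j(t)/\sqrt{p_j}$ is an average of $n$ independent, centred, uniformly bounded variables. Each has variance at most

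$$\sum_{j\in J}\int\big(\operatorname{Re}\bar z_je^{i\langle t,x\rangle}\big)^2dF_j(x)\le\frac{1+q}2.$$

Apply Bernstein's inequality on an arbitrarily fine, fixed, finite net of the unit sphere. For each $y>0$ we get, uniformly in such $t$,

$$P\{Y_J(t)>y\}\le T^{-y^2/(1+q)+o(1)}. \tag{9}$$

Next fix $0<\eta<1$ with $3\sqrt\eta<q_1-q_0$, and let

$$U=\{|u|\le T:\ |\varphi_j(u)|>1-\eta\text{ for all }j\in J\}.$$

We claim that there is a constant $K$, independent of $\eta$, such that with probability tending to one

$$|Y_J(t+u)-Y_J(t)|\le K\sqrt\eta\qquad\text{for all }|t|\le T,\ u\in U. \tag{10}$$

For $u\in U$, $j\in J$ and $\omega=\varphi_j(u)/|\varphi_j(u)|$, we have

$$\int|e^{i\langle u,x\rangle}-\omega|^2dF_j(x)=2-2|\varphi_j(u)|\le2\eta. \tag{11}$$

Apply Bernstein's inequality to the real and imaginary parts of $Z_j(t+u)-\omega Z_j(t)$. For fixed $K_1$ and large $n$,

$$P\big\{\big||Z_j(t+u)|-|Z_j(t)|\big|>K_1\sqrt\eta\,\beta\big\}\le4T^{-K_1^2/9}.$$

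We may assume $\alpha\le1$ in (2). Put $\delta=n^{-1/\alpha}$, and take $\delta$-nets of the ball and of $U$, each contained in the set it approximates. Since $\log n=O(L)$, each can be chosen with at most $T^{K_0}$ points, where $K_0$ does not depend on $\eta$. A union bound covers all pairs of net points if $K_1^2>18K_0$. Also, $|e^{iy}-1|\le2|y|^\alpha$ gives

$$E\sup_{|t-t'|\le2\delta}|Z_j(t)-Z_j(t')|\le4(2\delta)^\alpha E|X|^\alpha=o(\beta).$$

This proves (10).

By (11), $\big||\varphi_j(2t+2u)|-|\varphi_j(2t)|\big|\le2\sqrt{2\eta}\le3\sqrt\eta$ for $u\in U$ and $j\in J$. Hence $S+U$ is contained in

$$S^+=\{|t|\le2T:\ q_0<|\varphi_j(2t)|\le q_2+3\sqrt\eta\text{ for all }j\in J\},$$

and

$$\frac{\operatorname{Leb}S^+}{\operatorname{Leb}U}\le\frac{2^dv_J(4T,q_0)}{v_J(T,1-\eta)}\le T^{\overline r(J)-\rho+o(1)}.$$

If (10) holds and $Y_J(t_0)>y+K\sqrt\eta$ for some $t_0\in S$, then $Y_J>y$ on $t_0+U$. In that case

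$$\operatorname{Leb}\{t\in S^+:Y_J(t)>y\}\ge\operatorname{Leb}U.$$

By (9), Fubini's theorem and Markov's inequality, the probability of this tends to zero whenever $y^2>(1+q_2+3\sqrt\eta)(\overline r(J)-\rho)$. Let $\eta\downarrow0$. ∎

*Proof of* (b). Fix $0<\varepsilon<1$. For each nonempty $J$, apply Lemma 2 with $(q_0,q_1,q_2,\rho)$ equal to $(-1,0,\varepsilon,0)$ and to $(\varepsilon/2,\varepsilon,1,\underline r(J))$. With probability tending to one, for all $J$ and all $|t|\le T$,

$$Y_J(t)^2\le\overline r(J)+(d+1)\varepsilon\quad\text{if }|\varphi_j(2t)|\le\varepsilon\text{ for all }j\in J,$$

$$Y_J(t)\le\sqrt{2\gamma}+\varepsilon\quad\text{if }|\varphi_j(2t)|>\varepsilon\text{ for all }j\in J.$$

On this event fix $t$, and let $J_0=\{j:|\varphi_j(2t)|>\varepsilon\}$. The Cauchy–Schwarz inequality gives $\sum_{j\in J_0}|Z_j(t)|\le\beta Y_{J_0}(t)$. Put $a_j=|Z_j(t)|/(p_j\beta)$ for $j\notin J_0$, and $a_j=0$ otherwise. This vector is feasible for $\overline r+(d+1)\varepsilon$, since $\overline r$ is increasing. Thus

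$$\Delta_n(T)/\beta\le\Phi\big(\overline r+(d+1)\varepsilon\big)+\sqrt{2\gamma}+\varepsilon.$$

By compactness, the right side tends to $\Phi(\overline r)+\sqrt{2\gamma}$ as $\varepsilon\downarrow0$. By (4), $\Delta_n(T)-E\Delta_n(T)=o_P(\beta)$, so the bound passes to $\limsup E\Delta_n(T)/\beta$. Lemma 1 finishes the proof. ∎

## Proof of Theorem 1 and the corollaries

The first lemma is a version of a standard mean square estimate; compare [12].

**Lemma 3.** *Let $\mu$ be a measure that is bounded by a constant multiple of $F$ and carried by $\{D\ge s\}$. For each $\varepsilon>0$, its Fourier transform satisfies $|\hat\mu(t)|>\varepsilon$ on a proportion at most $T^{-s+o(1)}$ of the ball $\{|t|\le T\}$.*

*Proof.* We may assume $s>0$. Fix $0<s'<s$. The sets

$$E_k=\{x:F(B(x,h))\le kh^{s'}\text{ for all }h>0\}$$

increase and cover $\{D\ge s\}$. Choose $k$ with $\mu(E_k^c)<\varepsilon/2$, and let $\nu$ be the restriction of $\mu$ to $E_k$. If $g$ is a standard normal vector, then

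$$E|\hat\nu(Tg)|^2=\iint e^{-T^2|x-y|^2/2}\,d\nu(y)\,d\nu(x)
=\int\!\!\int_0^\infty\nu(B(x,z/T))\,ze^{-z^2/2}\,dz\,d\nu(x)=O(T^{-s'}).$$

On the ball, the density of $Tg$ is at least a constant times $T^{-d}$. Since $|\hat\mu|>\varepsilon$ implies $|\hat\nu|>\varepsilon/2$, Chebyshev's inequality bounds the proportion by $O(T^{-s'})$. Let $s'\uparrow s$. ∎

For a random variable $S$ with values in $[0,d]$, write $\Gamma[S]$ for the value of $\Gamma$ at its distribution function.

**Lemma 4.** (i) *If $S$ has law $\sum_jp_j\delta_{s_j}$ and $r(J)=\max_{j\in J}s_j$, with $r(\emptyset)=0$, then $\Phi(r)=\Gamma[S]$.*

(ii) *If $S_k\to S$ uniformly, then $\Gamma[S_k]\to\Gamma[S]$.*

*Proof.* Let $H$ be the distribution function of $S$.

(i) The function $H^*$ is piecewise linear. Let its vertices be at $0=u_0<u_1<\dots$, and its slopes be $b_1>b_2>\dots$. It agrees with $H$ at the vertices. A final piece of slope zero carries no mass, and we discard it.

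Put $a_j=b_l^{-1/2}$ when $u_{l-1}<s_j\le u_l$, and $a_j=0$ when $s_j=0$. For $u_{l-1}<s\le u_l$,

$$\sum_{j:\,s_j\le s}p_ja_j^2=u_{l-1}+\frac{H(s)-H(u_{l-1})}{b_l}\le s.$$

So this vector is feasible, and its value is $\sum_l(u_l-u_{l-1})\sqrt{b_l}=\Gamma(H)$.

Conversely, let $(a_j)$ be feasible, so that $a_j=0$ when $s_j=0$. Let $w_l$ be the sum of $p_ja_j^2$ over $u_{l-1}<s_j\le u_l$. Then $w_1+\dots+w_l\le u_l$, and summation by parts gives $\sum_l\sqrt{b_l}\,w_l\le\Gamma(H)$. Summing the inequalities $2a_j\le\sqrt{b_l}\,a_j^2+1/\sqrt{b_l}$ with weights $p_j$ gives $\sum_jp_ja_j\le\Gamma(H)$.

(ii) Extend the majorants by the value $1$ beyond $d$; they remain concave. If $|S_k-S|\le\eta$ and $H_k$ is the distribution function of $S_k$, then

$$H_k^*(s)\le H^*(s+\eta),\qquad H^*(s)\le H_k^*(s+\eta).$$

Thus $H_k^*\to H^*$ on $(0,d)$, and by concavity the derivatives converge almost everywhere. Their square roots are bounded in $L^2[0,d]$, hence uniformly integrable. ∎

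*Proof of Theorem 1.* Fix $\eta>0$. Decompose $F$ into its conditional laws $F_j$ on those sets $\{j\eta\le D<(j+1)\eta\}$ that have positive mass. Lemma 3 and the monotonicity of $\underline r$ give $\underline r(J)\ge\max_{j\in J}j\eta$. Theorem 3(a) and Lemma 4(i) then give

$$\underline\kappa\ge\Gamma\big[\eta\lfloor D(X)/\eta\rfloor\big].$$

Let $\eta\downarrow0$ along a sequence and use Lemma 4(ii). ∎

*Proof of Corollary 1.* By the Cauchy–Schwarz inequality, $\Gamma(H)\le\sqrt d$. Equality holds exactly when $H^*(s)=s/d$, that is, when $H(s)\le s/d$ throughout $[0,d]$. Assume this. Theorem 1 gives $\underline\kappa\ge\sqrt d$.

For the upper bound take $m=1$. If $0<s<dq_0<d$, then $F\{D<s\}\le s/d<q_0$. Apply Lemma 3 to the restriction of $F$ to $\{D\ge s\}$ and let $s\uparrow dq_0$. This gives

$$v_{\{1\}}(T,q_0)\le T^{-dq_0+o(1)},$$

which is trivially true for $q_0\le0$ as well. Fix an integer $N$, and use Lemma 2 with $\rho=dq_0$ and

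$$(q_0,q_1,q_2)=\Big(\frac{k-1}N,\frac kN,\frac{k+1}N\Big),\qquad 0\le k<N.$$

The corresponding sets $S$ cover the ball, and $\sqrt{d(1+q_2)(1-q_0)}\le\sqrt d\,(1+1/N)$. As $N$ is arbitrary, $\Delta_n(T)/\beta\le\sqrt d+o_P(1)$. Now (4) and Lemma 1 give $\overline\kappa\le\sqrt d$.

The last assertion of the corollary follows from Theorem 2, proved below. ∎

*Proof of Corollary 2.* The function $|\varphi_j(t)|$ depends only on the orthogonal projection of $t$ onto $V_j$. It tends to $1$ as this projection tends to zero, and to $0$ as the projection tends to infinity. The largest length of these projections over $j\in J$ is a seminorm with kernel $(\sum_{j\in J}V_j)^\perp$. Hence $v_J(T,q)$ is of exact order $T^{-r(J)}$ for $0<q<1$, and Theorem 3 gives $\kappa=\Phi(r)$.

Every feasible vector satisfies $\sum_j p_ja_j\le(\sum_j p_ja_j^2)^{1/2}\le\sqrt d$. Equality throughout requires $a_j=\sqrt d$ for all $j$, and this vector is feasible exactly when (3) holds. ∎

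## Proof of Theorem 2

Let $S$ have distribution function $H$. By Lemma 4(ii), the function $\sigma\mapsto\Gamma[S\vee\sigma]$ is continuous on $[0,d]$. Its values at the endpoints are $\Gamma(H)$ and $\sqrt d$, so we can choose $\sigma$ with $\Gamma[S\vee\sigma]=c$.

For $0\le s\le d$, define sets of positive integers by

$$A_s=\bigcup_{k\ge0}\{k^2+1,\dots,k^2+1+\lfloor2ks/d\rfloor\},$$

$$R=\{\lfloor k\log\log k\rfloor:k\ge16\},\qquad A_s'=A_s\cup(R\cap A_\sigma).$$

The set $R$ has density zero, and its gaps up to $N$ are $O(\log\log N)$. Both $A_s$ and $A'_s$ increase with $s$, and both have $sN/d+o(N)$ elements in $[1,N]$, uniformly in $s$. The set $A_s\cap[1,N]$ is a union of at most $\sqrt N+1$ intervals of integers.

Let $\mu_s$ be the law of a vector whose coordinates are independent copies of $\sum_{l\in A_s'}\epsilon_l2^{-l}$, where the $\epsilon_l$ are independent and uniform on $\{0,1\}$. Its support $K_s$ is compact and increases with $s$. Put

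$$F=\int\mu_s\,dH(s).$$

This law is carried by $[0,1]^d$. It has no atoms, because each $A_s'$ is infinite.

*The dimension distribution.* Each admissible choice of the first $N$ digits of all coordinates has probability $2^{-sN+o(N)}$ under $\mu_s$, and determines a closed dyadic cube of side $2^{-N}$. Hence, uniformly in $s$ and $x$ as $h\downarrow0$,

$$\mu_s(B(x,h))\le h^{s-o(1)}\quad(x\in\mathbf R^d),\qquad \mu_s(B(x,h))\ge h^{s+o(1)}\quad(x\in K_s).$$

Covering $K_{s'}$ by $2^{s'N+o(N)}$ cubes of side $2^{-N}$ shows that $\mu_s(K_{s'})=0$ for $s'<s$. So $\mu_s$-almost every $x$ lies in $K_s\setminus\bigcup_{s'<s}K_{s'}$. Moreover, for $H$-almost every $s$, all the intervals $[s,s+\eta)$, $\eta>0$, have positive mass.

Fix such $s$ and $x$. Integrating the lower estimate over $[s,s+\eta)$ gives $F(B(x,h))\ge h^{s+\eta+o(1)}$. If $s\ge\eta$, then small balls about $x$ miss $K_{s-\eta}$, and the upper estimate gives $F(B(x,h))\le h^{s-\eta-o(1)}$. Thus $D(x)=s$, and $F$ has dimension distribution $H$.

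Now fix $\eta>0$ and use the decomposition from the proof of Theorem 1. The component $F_j$ is a mixture of the laws $\mu_s$ with $j\eta\le s<(j+1)\eta$. Put

$$s_j^-=(j\eta)\vee\sigma,\qquad s_j^+=\min\{(j+1)\eta,d\}\vee\sigma.$$

We shall show that, for nonempty $J$,

$$\max_{j\in J}s_j^-\le\underline r(J)\le\overline r(J)\le\max_{j\in J}s_j^+. \tag{12}$$

Both estimates use the binary expansion $\tau=\sum_{k<N}\tau_k2^k$ of a number in $[0,2^N)$, where $k$ runs over the integers. If $\tau$ is uniform, its digits are independent and fair. For $l\le N$, the fractional part of $\tau2^{-l}$ is $0.\tau_{l-1}\tau_{l-2}\dots$. We call $(\tau_{l-g},\dots,\tau_{l-1})$ the *window of length $g$ at $l$*.

*The upper estimate in* (12). Let $s=\max_{j\in J}s_j^+$. Every $F_j$ with $j\in J$ is carried by points whose coordinates have the form $y=\sum_{l\in A_s}\epsilon_l2^{-l}$, with $\epsilon_l\in\{0,1\}$.

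Let $N$ be the largest integer with $2\pi\sqrt d\,2^N\le T$, and let $g=\lceil2\log_2N\rceil$. Let $\mathcal T$ be the set of $\tau\in[0,2^N)$ whose windows of length $g$ vanish at $l=N$ and at every $l\in A_s\cap[1,N]$. This prescribes at most

$$|A_s\cap[1,N]|+g(\sqrt N+2)=sN/d+o(N)$$

digits. So $2\pi\mathcal T^d$ occupies a proportion at least $T^{-s-o(1)}$ of the ball $\{|t|\le T\}$.

For $\tau\in\mathcal T$ and $l\in A_s\cap[1,N]$, the fractional part of $\tau2^{-l}$ is at most $2^{-g}$. Also $\sum_{l>N}\tau2^{-l}\le2^{-g}$. Hence $\tau y$ is within $(N+1)2^{-g}=o(1)$ of an integer. It follows that $\varphi_j\to1$ uniformly on $2\pi\mathcal T^d$ for all $j\in J$. Therefore $\overline r(J)\le s$.

*The lower estimate in* (12). Lemma 3 gives $\underline r(\{j\})\ge j\eta$, so it suffices to prove $\underline r(\{j\})\ge\sigma$. Every $A_s'$ contains $R\cap A_\sigma$, and so

$$|\varphi_j(t)|\le\prod_{i=1}^d\psi\Big(\frac{|t_i|}{2\pi}\Big),\qquad \psi(\tau)=\prod_{l\in R\cap A_\sigma}|\cos(\pi\tau2^{-l})|.$$

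This time let $N$ be the least integer with $2\pi2^N>T$, and let $g=\lceil\sqrt{\log N}\rceil$. Consider the windows of length $g$ at the points of $R\cap A_\sigma\cap[1,N]$. For large $N$, any $g$ consecutive integers in $[1,N]$ include a point of $R$. These windows therefore cover at least

$$|A_\sigma\cap[1,N]|-g(\sqrt N+1)=\sigma N/d-o(N)$$

digit positions.

Classify each window as all zeros, all ones, or mixed. Since $R$ has density zero, there are only $2^{o(N)}$ possible classifications. If the window at $l$ is mixed, then $\tau2^{-l}$ is at distance at least $2^{-g}$ from the integers, and $|\cos(\pi\tau2^{-l})|\le\exp(-4^{-g})$.

Fix $0<q<1$. If $\psi(\tau)>q$, then at most $4^g\log(1/q)$ windows are mixed, and these cover $o(N)$ positions. Each classification compatible with $\psi(\tau)>q$ thus prescribes at least $\sigma N/d-o(N)$ digits. So $\psi>q$ on a proportion at most $2^{-\sigma N/d+o(N)}$ of $[0,2^N)$. Applying this in each coordinate gives $v_{\{j\}}(T,q)\le T^{-\sigma+o(1)}$, which proves (12).

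Finally, let $S_\eta^\pm=s_j^\pm$ on the event $\{j\eta\le S<(j+1)\eta\}$. By (12), $\gamma\le\eta$. Theorem 3 and Lemma 4(i) give

$$\Gamma[S_\eta^-]\le\underline\kappa\le\overline\kappa\le\Gamma[S_\eta^+]+\sqrt{2\eta}.$$

Both $S_\eta^-$ and $S_\eta^+$ are within $\eta$ of $S\vee\sigma$. Letting $\eta\downarrow0$ along a sequence and using Lemma 4(ii), we obtain $\kappa=\Gamma[S\vee\sigma]=c$. ∎
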